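\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\err}{\operatorname{err}}

\title{The Cost of Calibrating Computation-Aware Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computation-aware Gaussian processes (CAGPs) include the error of a truncated linear solve in their predictive uncertainty.
Existing variants are miscalibrated, converge slowly, or pay for one linear solve per test point.
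We show that the obstacle is the Gaussian form of the output, and determine exactly which predictive families remove it.
First, at almost every Gramian, any matrix-free method with calibrated Gaussian predictions is dominated by a low-rank Bayesian CAGP with data-independent search directions, however nonlinear or randomised the method is.
Second, we classify all symmetric location--scale families.
Calibration is compatible with convergence only for scale mixtures of Gaussians.
With $N$ test points it costs $\Theta(N)$ solves if the mixture is sub-Gaussian, even when Gauss--Seidel sweeps are available, and $\mathcal{O}(\log N)$ solves otherwise.
For the Student-$t$ family with $\nu$ degrees of freedom the cost is $\Theta(\min\{\nu,N\})$.
The resulting method, CAGP-T, is exactly calibrated after any number of iterations, needs no prior sampler, and matches the worst-case complexity bound of conjugate gradients up to a constant factor for fixed $\nu$.
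\end{abstract}

\section{INTRODUCTION}

Gaussian process (GP) regression is valued for its error bars, but the exact posterior for $d$ training points costs $\mathcal{O}(d^3)$ operations.
At scale, the underlying linear system is solved iteratively and the solver is stopped early.
Computation-aware GPs (CAGPs; \citealp{Wenger2022}) use a probabilistic linear solver for this purpose and add its uncertainty to the predictive variance.

One would like the result to be \emph{calibrated}, to converge quickly, and to cost about as much as a single solve.
Each known CAGP gives up one of the three.
Conditioning on data-independent search directions is calibrated but slow.
CAGP-CG, built on the Bayesian conjugate gradient (CG) method of \citet{Cockayne2019}, is fast but miscalibrated.
\citet{Hegde2025} obtained calibration together with geometric convergence from Gauss--Seidel iterations.
Their method, CAGP-GS, runs the solver once for each of the $N$ test points, and for this reason they recommend it only for small $N$.
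\citet{Hegde2026} have since proved calibration for essentially all affine iterations, but the factor $N$ remains.
Attempts to repair CG itself have used empirical Bayes \citep{Wenger2020,Reid2023}, a hyperprior on one scale parameter \citep{Fanaskov2021}, and randomised postiterations, whose guarantee is exact when the whole Krylov basis is computed \citep{Vyas2025}.

The difficulty is usually attributed to the nonlinearity of CG.
We show that it lies in the \emph{tails of the reported distribution}.
No algorithm, affine or not, has all three properties if it reports a Gaussian.
With heavier tails all three can be had, even from a nonlinear Krylov solver.

\subsection{Contributions}

\begin{itemize}[nosep]
\item We prove that Bayesian CAGPs with data-independent directions are optimal among \emph{all} matrix-free methods with calibrated Gaussian output (Theorem~\ref{thm:gauss} and Corollary~\ref{cor:complete}). In particular, no estimate of the variance can make CAGP-CG such a method while keeping its rate.
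\item We introduce CAGP-T, which has exactly calibrated Student-$t$ output and uses a number of matrix--vector products independent of $N$ (Theorem~\ref{thm:t}).
\item Our main result classifies predictive families by the number of solves needed for exact calibration at a fixed small error (Theorem~\ref{thm:main}):
\end{itemize}
\begin{center}
\begin{tabular}{ll}
\hline
Predictive family & Solves\\
\hline
Not a scale mixture of Gaussians & impossible\\
Gaussian, or any sub-Gaussian scale mixture & $\Theta(N)$\\
Any other scale mixture (e.g.\ Laplace, logistic) & $\mathcal{O}(\log N)$\\
Student-$t$ with $\nu$ degrees of freedom & $\Theta(\min\{\nu,N\})$\\
\hline
\end{tabular}
\end{center}
The lower bounds allow triangular solves, so the factor $N$ in CAGP-GS is unavoidable.

\subsection{Structure of the Paper}

Section~\ref{sec:background} sets up the model.
Section~\ref{sec:gauss} treats Gaussian output and Section~\ref{sec:t} Student-$t$ output.
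The classification is in Section~\ref{sec:class}, and Section~\ref{sec:conclusion} discusses limitations.
All proofs are collected in Appendix~\ref{sec:proofs}.

\section{BACKGROUND}\label{sec:background}

\subsection{GP Regression and Computation-Aware GPs}

After subtracting the prior mean, the data $y\in\reals^d$ and the targets $f\in\reals^N$ satisfy
\[
\begin{bmatrix}y\\ f\end{bmatrix}\sim\normal(0,H),\qquad
H=\begin{bmatrix}G&V^\top\\ V&W\end{bmatrix}\succ0 .
\]
For a kernel $k$, training inputs $X$ and test inputs $X'$, we have $G=k(X,X)+\sigma^2I$, $V=k(X',X)$ and $W=k(X',X')$, with $\sigma^2I$ added to $W$ if the targets are noisy observations.
We call $H$ a \emph{problem}.
The exact posterior has mean and covariance
\[
\bar m=VG^{-1}y,\qquad \bar C=W-VG^{-1}V^\top ,
\]
and we write $c_i=\bar C_{ii}$.
Given linearly independent search directions, the columns of a matrix $S$, the \emph{Bayesian CAGP} of \citet{Wenger2022} reports
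\begin{equation}\label{eq:bayes}
m^S=VS(S^\top GS)^{-1}S^\top y,\qquad C^S=W-VS(S^\top GS)^{-1}S^\top V^\top .
\end{equation}
If $S$ is independent of $y$, this is the law of $f$ given $S^\top y$.
CAGP-CG uses the same formulae with $S$ spanning a Krylov space of $y$.

\subsection{Methods and Their Cost}

A \emph{method with budget $n$} receives $y$, $V$, $W$ and an independent random seed $\omega$.
It makes $n$ adaptively chosen queries to $G$, and returns locations $\tilde m\in\reals^N$ and scales $T\in(0,\infty)^N$.
Its queries and outputs may be arbitrary Borel functions of what it has seen, and arithmetic is exact.
A \emph{matrix-free} query returns $Gz$ for a chosen vector $z$.
A \emph{sweep} query may instead apply the diagonal of $G$, a triangular part of $G$ with or without the diagonal, or the inverse of one of these when it exists.
With $m$ iterations, CAGP-CG makes $\mathcal{O}(m)$ matrix-free queries and CAGP-GS makes $\mathcal{O}(mN)$ sweep queries.

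We measure accuracy by
\[
\err=\frac1N\sum_{i=1}^N\frac{\E(\tilde m_i-\bar m_i)^2}{c_i},
\]
which is the relative excess of the mean squared prediction error over that of the exact GP.
Let $\mathcal H_\kappa$ be the class of problems, of any size $d$, with $I\preceq H\preceq\kappa I$.
For noisy targets the lower bound holds in units where $\sigma=1$.
On this class the classical bound for one CG solve to tolerance $\varepsilon$ is $\mathcal{O}(\sqrt\kappa\log(1/\varepsilon))$ queries, and this order is optimal for solving linear systems \citep{Nemirovski1983,Derezinski2026}.

\subsection{Calibrated Learning Procedures}

Let $F$ be an atomless law on $\reals$, symmetric about zero.
We read the output of a method as the prediction that $f_i$ is distributed as $\tilde m_i$ plus $T_i$ times a draw from $F$.

\begin{definition}\label{def:calib}
A method is \emph{$F$-calibrated} at $H$ if, for each $i$, the pivot
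$P_i=(f_i-\tilde m_i)/T_i$
has law $F$ when $(y,f)\sim\normal(0,H)$ and $\omega$ is drawn independently.
For $F=\normal(0,1)$ we say \emph{Gaussian-calibrated}.
\end{definition}

This is the property examined by simulation-based calibration \citep{Talts2018}.
For Gaussian output it follows from strong calibration in the sense of \citet{Cockayne2021} and \citet{Hegde2025}.
It is weaker, because it concerns only marginals and lets the variance depend on the data, so our lower bounds apply to their definition as well.

We call $F$ a \emph{Gaussian scale mixture} if $F=\int\normal(0,\tau)\,\pi(\mathrm d\tau)$ for a law $\pi$ on $(0,\infty)$.
Such an $F$ is sub-Gaussian exactly when $\pi$ has bounded support.
The Student-$t$, Laplace and logistic laws are scale mixtures with unbounded $\pi$ \citep{Andrews1974}.

\section{COMPUTATION-AWARE GPs WITH GAUSSIAN OUTPUT}\label{sec:gauss}

Let $\tau_i=c_i/T_i^2$ and $u_i=(\bar m_i-\tilde m_i)/\sqrt{c_i}$.
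Given $(y,\omega)$ we have $f_i\sim\normal(\bar m_i,c_i)$, so for every method
\begin{equation}\label{eq:pivot}
P_i=\sqrt{\tau_i}\,(Z+u_i),\qquad Z\sim\normal(0,1)\text{ independent of }(\tau_i,u_i).
\end{equation}
Calibration is a statement about averages, but through \eqref{eq:pivot} it has an almost sure consequence.

\begin{lemma}\label{lem:pivot}
For all $x,t>0$,
\begin{equation}\label{eq:tail}
\Pr(|P_i|>x)\ge\Pr(\tau_i\ge t)\,\Pr(|Z|>x/\sqrt t).
\end{equation}
If the law of $P_i$ is a Gaussian scale mixture with $\pi((0,\tau_*])=1$, then $\tau_i\le\tau_*$ almost surely.
If $P_i\sim\normal(0,1)$, then $T_i^2\ge c_i$ almost surely and $\E u_i^2\ge\E(1-\tau_i)$.
\end{lemma}

Thus a Gaussian-calibrated method may never underestimate the exact variance.
It must therefore allow for the least favourable Gramian that agrees with its queries, and this leads back to \eqref{eq:bayes}.

\begin{theorem}\label{thm:gauss}
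Fix $V$, $W\succ0$ and $G_0\succeq V^\top W^{-1}V$, and let $\mathcal G=\{G:G\succ G_0\}$.
Suppose that a matrix-free method is Gaussian-calibrated for every $G\in\mathcal G$.
Let the columns of $S$ be a basis for the span of its queries.
Then, for Lebesgue-almost every $G\in\mathcal G$,
\[
T_i^2\ge C^S_{ii}\quad\text{for all $i$, almost surely.}
\]
If the method instead returns a possibly data-dependent covariance $\tilde C\succ0$, with $\tilde C^{-1/2}(f-\tilde m)\sim\normal(0,I)$ for every $G\in\mathcal G$, then $\tilde C\succeq C^S$ in the same sense.
\end{theorem}

The choice $G_0=\sigma^2I+V^\top W^{-1}V$ gives the Gramians of all positive definite kernels that agree with $V$ and $W$.
The null set is needed, since one random query can recognise a particular matrix stored in advance.

\begin{corollary}\label{cor:complete}
Let the Gaussian-calibrated method of Theorem~\ref{thm:gauss} have budget $n$.
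For almost every $G\in\mathcal G$:
\begin{enumerate}[nosep]
\item Some Bayesian CAGP with at most $n$ deterministic directions has no larger expected negative log likelihood, averaged over the test points.
\item If $T$ does not depend on $y$, then running the method on dummy data $y'\sim\normal(0,I)$ and using its queries as directions gives a calibrated Bayesian CAGP with the same budget and, almost surely, no larger variances.
\item If $\mu_1\ge\dots\ge\mu_N$ are the eigenvalues of $VG^{-1}V^\top$, then
\[
\err\ \ge\ \frac{1}{N\max_iW_{ii}}\sum_{j>n}\mu_j .
\]
\end{enumerate}
\end{corollary}

The last part concerns the \emph{mean}.
When the $\mu_j$ are comparable to the prior variances, the error is at least of order $1-n/N$ however well conditioned $G$ is, whereas the CG error decays geometrically.
Note also that CAGP-CG reports exactly $C^S$.
Conservative as this often is, it is already the smallest variance that Theorem~\ref{thm:gauss} permits for those queries.

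\section{COMPUTATION-AWARE GPs WITH STUDENT-$t$ OUTPUT}\label{sec:t}

\subsection{Equivariant Solvers}

Call a Borel map $\Phi:\reals^{d\times(\nu+1)}\to\reals^{d\times(\nu+1)}$, intended to approximate $Y\mapsto G^{-1}Y$, \emph{equivariant} if $\Phi(YO)=\Phi(Y)O$ for every orthogonal $O$.
Any linear iteration applied to each column is equivariant, including Gauss--Seidel, multigrid and Chebyshev iteration started from zero.
So is block CG with a fixed preconditioner, since its Galerkin space depends only on the column space of $Y$.
Stopping according to the Frobenius norm of the block residual preserves equivariance.

We apply $\Phi$ to the data together with $\nu$ simulated data sets whose targets are known, and use the simulated errors to scale the real one.
Estimating variances from simulated solves is a familiar idea \citep{Papandreou2010,Wilson2020}, and \citet{Fanaskov2021} obtained Student-$t$ output from an inverse-gamma hyperprior.
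Exactness for nonlinear $\Phi$ will come from rotational symmetry, as in the tests of \citet{Lauter1996}.

\subsection{Exact Simulation Without a Prior Sampler}

Drawing from $\normal(0,H)$ is itself expensive, and polynomial samplers \citep{Chow2014} are only approximate.
We instead add a little noise to the real problem, chosen so that the perturbed law can be simulated exactly.

\begin{proposition}\label{prop:poly}
Let $\kappa>1$, $0<\varepsilon\le1$ and
$M=\lceil\sqrt\kappa/2\rceil+\lceil\frac14\sqrt\kappa\log(32/\varepsilon)\rceil$.
There are real polynomials $p,g_1,g_2$ of degree at most $M$ with $p(0)=1$ such that
\begin{align}
\lambda+2p(\lambda)^2&=g_1(\lambda)^2+g_2(\lambda)^2&&\text{for all }\lambda\in\reals,\label{eq:sos}\\
\lambda\,p(\lambda)^2&\le\varepsilon/8&&\text{for all }\lambda\in[1,\kappa].\label{eq:small}
\end{align}
\end{proposition}

A product with $H$ takes one query to $G$, so Algorithm~\ref{alg:t} is matrix-free whenever $\Phi$ is.
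If exact prior draws are available, one may use them in line~4 and set $\eta=0$ in line~3.

\begin{algorithm}
\caption{CAGP-T}\label{alg:t}
\begin{algorithmic}[1]
\Function{cagp\_t}{$y,H,\Phi,\nu$}
\State Draw $\xi,\xi_1,\xi_1',\dots,\xi_\nu,\xi_\nu'$ independently from $\normal(0,I_{d+N})$
\State $\eta=(\eta_y,\eta_f)=\sqrt2\,p(H)\xi$
\State $(y^{(j)},f^{(j)})=g_1(H)\xi_j+g_2(H)\xi_j'$ for $j=1,\dots,\nu$
\State $[x_0,\dots,x_\nu]=\Phi([y+\eta_y,y^{(1)},\dots,y^{(\nu)}])$
\State $\tilde m=Vx_0-\eta_f$
\State $\tilde C=\frac1\nu\sum_{j=1}^\nu(f^{(j)}-Vx_j)(f^{(j)}-Vx_j)^\top$
\State \Return $\tilde m$, $\tilde C$ and $T_i=\tilde C_{ii}^{1/2}$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:t}
Let $\nu\ge1$ be an integer.
\begin{enumerate}[nosep]
\item For every problem $H$, every equivariant $\Phi$ and every $w\ne0$,
\[
\frac{w^\top(f-\tilde m)}{(w^\top\tilde Cw)^{1/2}}\sim t_\nu .
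\]
More generally, if $A\in\reals^{r\times N}$ has rank $r\le\nu$, then $(f-\tilde m)^\top A^\top(A\tilde CA^\top)^{-1}A(f-\tilde m)$ has Hotelling's $T^2(r,\nu)$ law.
\item If exact prior draws are used and $\Phi$ is $m$ steps of preconditioned block CG, then $x_0$ is, on every realisation, at least as close to $G^{-1}y$ in the $G$-norm as the $m$th CG iterate with the same preconditioner.
\item Let $\Phi(Y)=q(G)Y$ with $q(\lambda)=(1-p(\lambda))/\lambda$. Then Algorithm~\ref{alg:t} has budget $2(\nu+1)M$, and $\E(\tilde m_i-\bar m_i)^2\le\varepsilon c_i$ for all $H\in\mathcal H_\kappa$ and all $i$.
For such $H$, the variables $f_i-\tilde m_i\sim\normal(0,s_i)$ and $\tilde C_{ii}\sim s_i\chi^2_\nu/\nu$ are independent, where $c_i\le s_i\le(1+\varepsilon)c_i$.
Any one $s_i$ can be computed exactly with $2M$ further queries.
\end{enumerate}
\end{theorem}

Part 1 requires neither convergence of the solver nor a correct value of $\kappa$.
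It covers block CG preconditioned by symmetric Gauss--Seidel.
\citet{Hegde2025} suggested combining these two solvers and expected that calibration would be lost; with Student-$t$ output it is kept.

\subsubsection{Complexity}

For dense matrices the method of part 3 takes $\mathcal{O}(\nu M(d+N)^2)$ operations.
For fixed $\nu$ this is the order of $M$ iterations of CAGP-CG, whereas $M$ iterations of CAGP-GS take $\mathcal{O}(MdN(d+N))$.
Given prior draws, CAGP-T with $m$ Gauss--Seidel sweeps has the same mean as CAGP-GS, and finds all $N$ scales in $\mathcal{O}(\nu(md^2+dN))$ operations.

\section{CLASSIFICATION OF PREDICTIVE FAMILIES}\label{sec:class}

For given $\kappa$ and $\varepsilon$, let $n_F(N)$ be the least budget $n\ge1$ of a matrix-free method that is $F$-calibrated and has $\err\le\varepsilon$ at every problem in $\mathcal H_\kappa$ with $N$ test points.

\begin{theorem}\label{thm:main}
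Let $F$ be atomless and symmetric.
There is $\varepsilon_0>0$ such that the following hold for all fixed $\kappa\ge9$ and $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}[nosep,label=(\alph*)]
\item If $F$ is not a Gaussian scale mixture, then no $F$-calibrated method has $\err\le\varepsilon$, at any problem and any cost.
\item If $F$ is a Gaussian scale mixture and $\pi$ has bounded support, then $n_F(N)=\Theta(N)$.
\item If $F$ is a Gaussian scale mixture and $\pi$ has unbounded support, then $n_F(N)=\mathcal{O}(\log N)$.
\item If $F=t_\nu$ for an integer $\nu\ge1$, then $n_F(N)=\Theta(\min\{\nu,N\})$. Here $\varepsilon_0$ and the implied constants do not depend on $\nu$.
\end{enumerate}
The lower bounds remain valid when sweep queries are allowed.
\end{theorem}

Nothing lies between (b) and (c): mixing an arbitrarily small amount of Laplace into a Gaussian reduces the cost exponentially.

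The method for (c) estimates all variances from $\mathcal{O}(\log N)$ simulations.
This leaves a calibration defect of mass less than $1/N$ at each test point, whose shape depends on the unknown variance there.
The method then computes the variance exactly for at most one randomly chosen point, and distorts its prediction at that point so as to cancel the defect.
The cancellation borrows mass from large values of $\tau$, which is where unbounded support is used.
It resembles randomised debiasing \citep{Rhee2015}, except that a whole distribution is corrected and negative weights are not available.

\subsection{Underestimation Cannot Be Made Rare Cheaply}

For symmetric $B\in\reals^{N\times N}$ with spectral norm $\norm B\le0.3$, let $H_B$ be the problem with $d=2N$ and
\begin{equation}\label{eq:hard}
G=\begin{bmatrix}I&B\\ B&I\end{bmatrix},\qquad V=\frac1{\sqrt8}\begin{bmatrix}I&I\end{bmatrix},\qquad W=I .
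\end{equation}
Since $\norm V=1/2$, the spectrum of $H_B$ lies in $[0.2,1.8]$, so $5H_B\in\mathcal H_9$.
Rescaling affects neither calibration, error nor budget.
Throughout, $\iota$ denotes an independent uniform index in $\{1,\dots,N\}$.

\begin{proposition}\label{prop:transfer}
There is an absolute constant $C$ with the following property.
Let $t>0$ and $0<\zeta\le1$, and consider a method making $n$ sweep queries, where $1\le n\le\zeta N/32$.
If $\Pr(\tau_\iota\ge t)\ge\zeta$ at every $H_B$, then at some $H_B$ and for some $i$,
\[
\Pr(\tau_i\ge1.02\,t)\ge\tfrac14\zeta\,e^{-Cn/\zeta}.
\]
\end{proposition}

Perturbing a matrix in unqueried directions goes back to \citet{Nemirovski1983}, and Gaussian ensembles are a standard tool against randomised adaptive queries \citep{Simchowitz2018,Braverman2020}.
Here we must also account for the information about $G$ carried by $y$, and keep track of exponentially rare events, because \eqref{eq:tail} makes them visible.

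The same arguments determine the cost of approximate Gaussian calibration.

\begin{proposition}\label{prop:approx}
There is an absolute constant $\alpha_0>0$ such that, for fixed $\kappa\ge9$ and $0<\varepsilon\le\alpha_0$, the following holds uniformly in $0<\alpha\le\alpha_0$.
The least budget $n\ge1$ with which a method can, throughout $\mathcal H_\kappa$, have $\err\le\varepsilon$ and every pivot within Kolmogorov distance $\alpha$ of $\normal(0,1)$ is $\Theta(\min\{N,\log(1/\alpha)\})$.
\end{proposition}

\subsection{Unrestricted Access to the Gramian}

A method that reads the entries of $G$ escapes query lower bounds.
Combining Lemma~\ref{lem:pivot} with a reduction in the style of \citet{Musco2018} gives a conditional obstruction for such methods too.

\begin{proposition}\label{prop:triangle}
Suppose that an algorithm with full access to $H$ is Gaussian-calibrated and has $\err\le10^{-5}d^{-10}$ at every problem in $\mathcal H_2$ with $N=d$.
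Then one run of it, with $\mathcal{O}(d^2)$ further operations, counts the triangles of any graph on $d$ vertices with probability at least $2/3$.
\end{proposition}

CAGP-T reaches this accuracy in $\mathcal{O}(\nu d^2\log d)$ operations.
A Gaussian-calibrated method of similar speed would count triangles in nearly quadratic time, which is a long-standing open problem.

\section{CONCLUSION}\label{sec:conclusion}

The trade-off between calibration, convergence and cost seen in existing CAGPs is unavoidable for Gaussian predictions.
Among matrix-free methods the low-rank Bayesian construction is optimal, and the factor $N$ paid by CAGP-GS cannot be removed.
That factor is necessary precisely for the sub-Gaussian scale mixtures, and a Student-$t$ output removes it altogether.

The results have several limitations.
As in earlier work, calibration is averaged over the prior, and here also over the method's own randomness.
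The accuracy bound for the sampler-free method uses the spectrum of the joint covariance $H$, so it is most useful for noisy targets.
The method behind Theorem~\ref{thm:main}(c) has large constants and is not meant for practical use.
We have neither run experiments nor analysed rounding errors.
Finally, we do not know whether the factor $\log N$ is needed for families such as the Laplace, whose tails lie between Gaussian and polynomial.

\appendix
\numberwithin{proposition}{section}
\numberwithin{equation}{section}

\section{Proofs of Theoretical Results}\label{sec:proofs}

We write $e_i$ for the Euclidean basis vectors and $Z$ for a standard Gaussian variable.
We use the standard bound
\begin{equation}\label{eq:chi}
\Pr(|\chi^2_\nu/\nu-1|>\delta)\le2e^{-\nu\delta^2/8},\qquad 0<\delta<1,
\end{equation}
and two auxiliary lemmas.

\begin{lemma}\label{lem:shift}
Let a deterministic Borel procedure evaluate $k$ linear functionals at a point $x$ of a finite-dimensional Euclidean space, each chosen using the earlier values.
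Let $\Delta(x)$ be a Borel function of these values that lies in the kernel of every functional used on $x$.
Then the procedure runs identically on $x$ and on $x+\Delta(x)$, and
$\int h(x+\Delta(x))\,\mathrm dx=\int h(x)\,\mathrm dx$
for all Borel $h\ge0$.
\end{lemma}

\begin{proof}
The first claim follows by induction along the run.
We prove the second on affine subspaces, with $\Delta$ parallel to the subspace, by induction on $k$.
For $k=0$ the map is a translation.
For $k\ge1$ the first functional is fixed in advance, and may be discarded if it is constant on the subspace.
Otherwise $x\mapsto x+\Delta(x)$ maps each of its level sets into itself.
On a level set only $k-1$ evaluations remain, so the identity holds there by induction.
Fubini's theorem completes the proof.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $(\tau^{(k)},u^{(k)})$ be independent of $Z$, with $\tau^{(k)}>0$ and $\E(u^{(k)})^2\to0$.
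Suppose that $\sqrt{\tau^{(k)}}(Z+u^{(k)})$ converges in law to an atomless $F$.
Then $F$ is a Gaussian scale mixture, and $\tau^{(k)}$ converges in law to its mixing distribution.
\end{lemma}

\begin{proof}
The total variation distance between $\normal(u,1)$ and $\normal(0,1)$ is at most $|u|$.
Hence $\sqrt{\tau^{(k)}}Z$ also converges in law to $F$, and $\E\exp(-s^2\tau^{(k)}/2)$ converges to the characteristic function of $F$ at $s$.
If the Laplace transforms of laws on $[0,\infty)$ converge pointwise to a function continuous at zero, then the laws converge weakly to a law $\pi$ with that transform \citep[Section~XIII.1]{Feller1971}.
So $F=\int\normal(0,\tau)\,\pi(\mathrm d\tau)$, and $\pi$ is determined by $F$.
Since $F$ has no atom, $\pi(\{0\})=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
For all real $u$ and all $x>0$ we have $\Pr(|Z+u|>x)\ge\Pr(|Z|>x)$.
Conditioning on $(\tau_i,u_i)$ in \eqref{eq:pivot} gives \eqref{eq:tail}.
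If $\pi((0,\tau_*])=1$, the left side of \eqref{eq:tail} is at most $\Pr(|Z|>x/\sqrt{\tau_*})$.
Letting $x\to\infty$ shows that $\Pr(\tau_i\ge t)=0$ for every $t>\tau_*$.
In the Gaussian case $\tau_i\le1$, and $1=\E P_i^2=\E\tau_i+\E\tau_iu_i^2\le\E\tau_i+\E u_i^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Extend the method in any Borel way so that it runs on all symmetric $G$.
Let $\mathcal B$ be the set of triples $(G,y,\omega)$ with $G\in\mathcal G$ and $T_i^2<c_i(G)$ for some $i$.
Each $\normal(0,G)$ is equivalent to Lebesgue measure.
By Lemma~\ref{lem:pivot} and Fubini's theorem, $\mathcal B$ is therefore null for the product of Lebesgue measure in $(G,y)$ and the law of $\omega$.

Let $\Pi$ be the orthogonal projection onto the span of the queries, and let $G_k=G+k(I-\Pi)$ for $k\in\mathbb N$.
For fixed $(y,\omega)$, the answers to the queries are adaptively chosen linear functionals of $G$, all of which vanish on $I-\Pi$.
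By Lemma~\ref{lem:shift}, the method has the same output on $G_k$ as on $G$, and the set of $(G,y,\omega)$ with $(G_k,y,\omega)\in\mathcal B$ is null.
Also $G\in\mathcal G$ implies $G_k\in\mathcal G$.
So for almost every $G\in\mathcal G$, almost surely,
\[
T_i^2\ge(W-VG_k^{-1}V^\top)_{ii}\qquad\text{for all $i$ and $k$}.
\]
Block inversion with respect to the range and kernel of $\Pi$ shows that $G_k^{-1}\to S(S^\top GS)^{-1}S^\top$.
This proves the first claim.

For the second, fix a unit vector $w$.
The variable $w^\top\tilde C^{-1/2}(f-\tilde m)$ is standard Gaussian, and given $(y,\omega)$ it is Gaussian with variance $w^\top\tilde C^{-1/2}\bar C\tilde C^{-1/2}w$.
By the argument of Lemma~\ref{lem:pivot}, this variance is at most $1$ almost surely.
Taking a countable dense set of $w$ gives $\tilde C\succeq\bar C$ almost surely.
Now repeat the proof, with $\mathcal B$ the set on which this inequality fails.
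\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
Since $\E P_i^2=1$, the expected negative log likelihood at point $i$ is $\frac12\E\log(2\pi eT_i^2)$.
For the Bayesian CAGP with deterministic $S$ it is $\frac12\log(2\pi eC^S_{ii})$.
By Theorem~\ref{thm:gauss}, $\E\sum_i\log T_i^2\ge\E\sum_i\log C^S_{ii}$, and some realisation of $S$ does at least as well as this expectation.
This proves part 1.

The law $\normal(0,I)$ is equivalent to $\normal(0,G)$, so Theorem~\ref{thm:gauss} applies to the run on $y'$.
That run has the same $T$ as a run on $y$ with the same seed, and its queries are independent of $y$.
It also supplies $GS$, which is all that \eqref{eq:bayes} needs.
This proves part 2.

For part 3, Lemma~\ref{lem:pivot} and $c_i\le C^S_{ii}\le W_{ii}$ give
\[
\E u_i^2\ge\E\big(1-c_i/C^S_{ii}\big)\ge\E\big(C^S_{ii}-c_i\big)/W_{ii}.
\]
The matrix $W-C^S$ has rank at most $n$ and satisfies $0\preceq W-C^S\preceq VG^{-1}V^\top$.
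Its trace is therefore at most $\sum_{j\le n}\mu_j$, and so $\sum_i(C^S_{ii}-c_i)\ge\sum_{j>n}\mu_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Let $l=\lceil\sqrt\kappa/2\rceil$ and $m=M-l$.
Let $p_1$ be the Chebyshev polynomial of degree $m$ for $[1,\kappa]$, normalised so that $p_1(0)=1$.
Its roots lie in $[1,\kappa]$, and on that interval
$|p_1|\le2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^m\le2e^{-2m/\sqrt\kappa}$.
Define the polynomial $p_2$ of degree $l$ by
\[
p_2(\kappa\sin^2\phi)=\frac{\sin((2l+1)\phi)}{(2l+1)\sin\phi}.
\]
It has $l$ positive roots and satisfies
\[
p_2(0)=1,\qquad -p_2'(0)=\frac{(2l+1)^2-1}{6\kappa}\ge\frac16,\qquad
\lambda p_2(\lambda)^2\le\frac{\kappa}{(2l+1)^2}\le1\ \text{ on }[0,\kappa].
\]
So $p=p_1p_2$ satisfies $\lambda p(\lambda)^2\le4e^{-4m/\sqrt\kappa}\le\varepsilon/8$ on $[1,\kappa]$.

The roots $\theta_j$ of $p$ are all positive, and $\sum_j1/\theta_j\ge1/6$.
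For $\lambda<0$ it follows that $p(\lambda)=\prod_j(1+|\lambda|/\theta_j)\ge1+|\lambda|/6$, whence $2p(\lambda)^2\ge\frac43|\lambda|$.
Thus $\lambda+2p(\lambda)^2$ is a polynomial of degree $2M$ that is nonnegative on $\reals$.
Pairing its conjugate roots writes it as $|g_1+\mathrm{i}g_2|^2$ on $\reals$, for real $g_1,g_2$ of degree at most $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:t}]
\textbf{Calibration.}
Put $(y^{(0)},f^{(0)})=(y,f)+\eta$.
By \eqref{eq:sos}, the vectors $(y^{(j)},f^{(j)})$, $j=0,\dots,\nu$, are independent with common law $\normal(0,H+2p(H)^2)$.
With exact prior draws the common law is $\normal(0,H)$.
Let
\[
Y=[y^{(0)},\dots,y^{(\nu)}],\qquad E=[f^{(0)},\dots,f^{(\nu)}]-V\Phi(Y).
\]
The columns of $E$ satisfy $E_0=f-\tilde m$ and $\tilde C=\nu^{-1}\sum_{j\ge1}E_jE_j^\top$.
A matrix with independent, identically distributed centred Gaussian columns is invariant in law under right multiplication by an orthogonal $O$.
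By equivariance, $EO$ has the same law as $E$.
Given $Y$, the matrix $E$ has a Lebesgue density, because the common covariance is positive definite.

Hence $w^\top E$ is almost surely nonzero and its direction is uniform on the sphere in $\reals^{\nu+1}$.
The ratio in part 1 depends only on this direction.
It therefore has the same law as for a standard Gaussian vector, namely $t_\nu$.
Similarly, $AE$ has rank $r$ almost surely and its row space is uniformly distributed.
The quadratic form in part 1 is unchanged when $AE$ is multiplied on the left by an invertible matrix, so it depends only on the row space.
It therefore has the same law as for a standard Gaussian matrix, which is $T^2(r,\nu)$ by definition.

\medskip\noindent\textbf{Comparison with CG.}
The iterate $x_0$ minimises the $G$-norm error over the preconditioned block Krylov space of $Y$.
When $\eta=0$, this space contains the preconditioned Krylov space of $y$, in which the CG iterate lies.

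\medskip\noindent\textbf{Accuracy.}
Let $v_i=V^\top e_i$ and $\ell_i=(-G^{-1}v_i,e_i)$.
Then $c_i=\ell_i^\top H\ell_i\ge\norm{\ell_i}^2\ge\norm{G^{-1}v_i}^2$, and
\[
\tilde m_i-\bar m_i=-v_i^\top G^{-1}p(G)y^{(0)}-\ell_i^\top\eta .
\]
By \eqref{eq:small}, the covariance of $\eta$ satisfies $2p(H)^2\preceq\frac\varepsilon4H^{-1}\preceq\frac\varepsilon4H$.
So the second term has variance at most $\varepsilon c_i/4$.
The covariance of $y^{(0)}$ is at most $2G$, so the first term has variance at most
\[
2(G^{-1}v_i)^\top Gp(G)^2(G^{-1}v_i)\le\tfrac\varepsilon4\norm{G^{-1}v_i}^2\le\varepsilon c_i/4 .
\]
The triangle inequality in $L^2$ gives $\E(\tilde m_i-\bar m_i)^2\le\varepsilon c_i$.

Row $i$ of $E$ has entries $h_i^\top(y^{(j)},f^{(j)})$, where $h_i=(-q(G)v_i,e_i)$.
They are independent $\normal(0,s_i)$ variables, with
\[
s_i=h_i^\top Hh_i+2\norm{p(H)h_i}^2=c_i+\E(\tilde m_i-\bar m_i)^2 .
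\]
This gives the stated laws and the bounds on $s_i$.

\medskip\noindent\textbf{Budget.}
By Horner's rule with vector coefficients, $\eta$ and each simulated pair take $M$ queries.
Each of the $\nu+1$ solves takes at most $M-1$.
The first formula for $s_i$ takes $(M-1)+1+M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
For the problems \eqref{eq:hard},
\[
c_i(B)=1-\tfrac14\big((I+B)^{-1}\big)_{ii}.
\]
The diagonal of $G$ is $I$.
Its lower triangular part is $\big[\begin{smallmatrix}I&0\\ B&I\end{smallmatrix}\big]$, with inverse $\big[\begin{smallmatrix}I&0\\ -B&I\end{smallmatrix}\big]$.
So each query can be answered by at most two products with $B$, and we regard the method as making these products, for an arbitrary symmetric $B$.
Let $\Pi$ be the orthogonal projection onto the span of the vectors multiplied by $B$, so that $\norm\Pi_F^2\le2n$.
Set
\[
w_i=(I-\Pi)e_i,\qquad\Delta_i=\tfrac14w_iw_i^\top,\qquad
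R_i=\Delta_i-\tfrac14e_ie_i^\top=-\tfrac14\big(\Pi e_ie_i^\top+w_ie_i^\top\Pi\big).
\]
For fixed $(y,\omega,i)$, Lemma~\ref{lem:shift} applies to the map $B\mapsto B+\Delta_i$.

\medskip\noindent\textbf{Increase in the Variance.}
Suppose that $\norm B\le0.01$ and $\norm{\Pi e_i}^2\le1/4$.
With $A=(I+B)^{-1}$ we have $\norm{A-I}\le1/99$, so $e_i^\top Aw_i\ge\norm{w_i}^2-1/99\ge0.73$.
By the Sherman--Morrison formula,
\begin{equation}\label{eq:gain}
c_i(B+\Delta_i)-c_i(B)=\frac{(e_i^\top Aw_i)^2}{16(1+w_i^\top Aw_i/4)}\ge\frac{0.73^2}{16\cdot1.26}>0.02\ge0.02\,c_i(B).
\end{equation}
Moreover $\norm{B+\Delta_i}\le0.26$.

\medskip\noindent\textbf{Change in the Density.}
Let $\varrho(B)\propto\exp(-KN\norm B_F^2)$ be a probability density on symmetric matrices.
Under it $\E\norm B=\mathcal{O}(K^{-1/2})$ uniformly in $N$, by the usual bound on the norm of a Gaussian matrix.
Fix an absolute constant $K$ for which $\norm B\le0.01$ has probability at least $1/2$.
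Let $\varphi_B$ be the density of $y$ at $H_B$.
Let $Q$ be the law under which $B\sim\varrho$ is conditioned on $\norm B\le0.01$, $y\sim\varphi_B$, and $\omega,\iota$ are independent of these and of each other.
For $\norm B\le0.01$ define
\begin{align*}
D_i&=\log\frac{\varrho(B)\,\varphi_B(y)}{\varrho(B+R_i)\,\varphi_{B+\Delta_i}(y)}\\
&=KN\big(2\langle B,R_i\rangle+\norm{R_i}_F^2\big)+\tfrac12\log\frac{\det G'}{\det G}+\tfrac12y^\top(G'^{-1}-G^{-1})y,
\end{align*}
where $G'=G+\Gamma$ and $\Gamma=\big[\begin{smallmatrix}0&\Delta_i\\ \Delta_i&0\end{smallmatrix}\big]$.
We bound the terms in turn.

First, $\norm{R_i}_F\le\frac12\norm{\Pi e_i}$, so $\sum_i\norm{R_i}_F^2\le n/2$.
Next, $\langle B,R_i\rangle=-\frac14(\Pi e_i)^\top\Pi B(2I-\Pi)e_i$, so by Cauchy--Schwarz
\[
\sum_i|\langle B,R_i\rangle|\le\tfrac14\norm\Pi_F\,\norm{\Pi B(2I-\Pi)}_F\le n .
\]
The matrix $\Gamma$ has rank at most $2$ and norm at most $1/4$, and $G\succeq0.99I$, so $\det G'/\det G\le2$.
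Finally, write $G^{-1}y=(x,x')$ with $x,x'\in\reals^N$.
From
$G'^{-1}-G^{-1}=G^{-1}(\Gamma G'^{-1}\Gamma-\Gamma)G^{-1}$
and $\norm{G'^{-1}}\le2$ we obtain
\[
|y^\top(G'^{-1}-G^{-1})y|\le(w_i^\top x)^2+(w_i^\top x')^2 .
\]
The sum of the right side over $i$ is at most $\norm{G^{-1}y}^2$, whose expectation given $B$ is $\operatorname{tr}G^{-1}\le3N$.
Averaging over $i$ gives $\E_Q\max\{D_\iota,0\}\le C'n$ for an absolute constant $C'$.

\medskip\noindent\textbf{Change of Variables.}
Let $\mathcal E$ be the event that $\tau_\iota\ge t$, $\norm{\Pi e_\iota}^2\le1/4$ and $D_\iota\le4C'n/\zeta$.
By the hypothesis and Markov's inequality,
\[
Q(\mathcal E)\ge\zeta-8n/N-\zeta/4\ge\zeta/2 .
\]
Write $\Pr_B$ for probability at $H_B$.
Substituting $B+\Delta_i$ for $B$ by Lemma~\ref{lem:shift}, which leaves $T_i$ unchanged, we find
\begin{align*}
&\frac1N\sum_i\int_{\norm B\le0.3}\varrho\big(B-\tfrac14e_ie_i^\top\big)\Pr\nolimits_B(\tau_i\ge1.02t)\,\mathrm dB\\
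&\qquad=\frac1N\sum_i\E_\omega\iint\varrho(B+R_i)\,\varphi_{B+\Delta_i}(y)\,
\mathbf 1\big\{\norm{B+\Delta_i}\le0.3,\ c_i(B+\Delta_i)\ge1.02tT_i^2\big\}\,\mathrm dB\,\mathrm dy\\
&\qquad\ge e^{-4C'n/\zeta}\cdot\tfrac12\,Q(\mathcal E).
\end{align*}
In the last step we restricted the integral to $\norm B\le0.01$ and to $\mathcal E$, where the indicator equals $1$ by \eqref{eq:gain}.
The first line averages $\Pr_B(\tau_i\ge1.02t)$ against a measure of mass at most one.
Hence the claim holds for some $B$ and $i$, with $C=4C'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation \eqref{eq:pivot} also holds at the random index $\iota$, and $\E u_\iota^2=\err$.
We take $\varepsilon_0\le1$ throughout.

\medskip\noindent\textbf{Part (a).}
Suppose that $F$-calibrated methods attained arbitrarily small error along some sequence of problems.
Then Lemma~\ref{lem:stable}, applied to $(\tau_\iota,u_\iota)$, would show that $F$ is a Gaussian scale mixture.

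\medskip\noindent\textbf{Upper Bounds in (b) and (d).}
Take the mean $\tilde m$ from part 3 of Theorem~\ref{thm:t} and compute every $s_i$.
Report $T_i^2=s_i/\tau$ for an independent $\tau\sim\pi$.
This is $F$-calibrated for any scale mixture, with budget $2(N+1)M$.
For $t_\nu$, Theorem~\ref{thm:t} also gives the budget $2(\nu+1)M$.

\medskip\noindent\textbf{Lower Bound in (b).}
Let $\tau_*$ be the largest point in the support of $\pi$.
Put $t=\tau_*/1.01$ and $\zeta=\frac12\pi((t,\infty))>0$.
By Lemma~\ref{lem:stable} and the portmanteau theorem, there is $\varepsilon_0>0$, depending only on $F$, such that $F$-calibration and $\err\le\varepsilon_0$ imply $\Pr(\tau_\iota\ge t)\ge\zeta$.
If $n\le\zeta N/32$, Proposition~\ref{prop:transfer} gives a problem and an index with $\Pr(\tau_i>\tau_*)>0$.
This contradicts Lemma~\ref{lem:pivot}.

\medskip\noindent\textbf{Lower Bound in (d).}
By Lemma~\ref{lem:stable} with $F=\normal(0,1)$, there is an absolute constant $\alpha_0\in(0,1/2)$ with the following property.
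If $\err\le\alpha_0$ and each pivot is within Kolmogorov distance $\alpha_0$ of $\normal(0,1)$, then $\Pr(\tau_\iota\ge0.995)\ge1/2$.
Suppose that a method satisfies these two conditions at every $H_B$, and that $n\le N/64$.
Apply Proposition~\ref{prop:transfer} and \eqref{eq:tail}, noting that $1.02\cdot0.995>1.01$ and $\Pr(|Z|>x)\ge ce^{-1.001x^2/2}$ for an absolute $c>0$.
Since $n\ge1$, we obtain an absolute constant $C_1$, a problem and an index for which
\begin{equation}\label{eq:heavy}
\Pr(|P_i|>x)\ge e^{-C_1n}e^{-0.992x^2/2}\qquad\text{for all }x>0 .
\end{equation}
There is an absolute $\nu_0$ such that $t_\nu$ is within distance $\alpha_0$ of $\normal(0,1)$ for $\nu\ge\nu_0$.
By \eqref{eq:chi}, for an absolute $a>0$,
\[
\Pr(|t_\nu|>x)\le\Pr(\chi^2_\nu/\nu<0.995)+\Pr(|Z|>x\sqrt{0.995})\le2e^{-a\nu}+e^{-0.995x^2/2}.
\]
Taking $x^2=2a\nu$ in \eqref{eq:heavy} gives $C_1n+\log3\ge0.003a\nu$.
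So for $\nu\ge\nu_0$, either $n>N/64$ or $n=\Omega(\nu)$.
For $\nu<\nu_0$ the claim follows from $n\ge1$.

\medskip\noindent\textbf{Part (c): Realising Mixtures.}
Write $\gamma_\tau=\normal(0,\tau)$.
By a \emph{mixture} we mean a measure $\int\normal(a,\tau)\,\mu(\mathrm da,\mathrm d\tau)$, where $\mu$ is a finite nonnegative measure on $\reals\times(0,\infty)$.
We call $\int(1+a^2/\tau)\,\mathrm d\mu$ its \emph{weight}.
Suppose that a method holds $\hat m$ and a deterministic $s$ with $f_i-\hat m\sim\normal(0,s)$.
It can \emph{realise} the normalised mixture as follows.
It draws $(a,\tau)$ independently from the normalised $\mu$, and reports location $\hat m-a\sqrt{s/\tau}$ and scale $\sqrt{s/\tau}$.
The pivot then has the required law, and the mean squared prediction error is $s\,\E(1+a^2/\tau)$.

If $0<\tau'\le\tau$ and $0\le\rho\le(2\tau/\tau'-1)^{-1/2}$, then
\begin{equation}\label{eq:difference}
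\gamma_\tau-\rho\gamma_{\tau'}=\gamma_{\tau'/2}*(\gamma_{\tau-\tau'/2}-\rho\gamma_{\tau'/2})
\quad\text{is a mixture of weight }2(\tau/\tau'-\rho).
\end{equation}
Indeed, the ratio of the densities of $\gamma_{\tau-\tau'/2}$ and $\gamma_{\tau'/2}$ is smallest at zero, where it equals $(2\tau/\tau'-1)^{-1/2}$.
So the measure in brackets is nonnegative.
It has mass $1-\rho$ and second moment $\tau-(1+\rho)\tau'/2$, which gives the weight.

\medskip\noindent\textbf{Part (c): Parameters.}
Let $\delta=\varepsilon/(100\kappa)$ and $\rho=\sqrt{(1-\delta)/(1+3\delta)}\ge1-4\delta$.
Choose $J=[t_1,t_2]\subset(0,\infty)$ with $\pi(J)\ge1-\delta$.
Since $\pi$ has unbounded support, there is $J'=[4\kappa t_2,t_3]$ with $\pi(J')>0$.
Put
\[
K=8\kappa t_3/t_1,\qquad\theta=\frac1N\min\Big\{\pi(J'),\frac{\delta}{2K}\Big\},\qquad
F'=\frac1{\pi(J')}\int_{J'}\gamma_\tau\,\pi(\mathrm d\tau).
\]
By \eqref{eq:chi}, we can choose $\nu=\mathcal{O}(\log N)$ so that
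$\beta:=\Pr(|\chi^2_\nu/\nu-1|>\delta)\le\theta/\sqrt{2K}$.

Run the method in part 3 of Theorem~\ref{thm:t} with this $\nu$ and accuracy $\varepsilon/2$, obtaining $\tilde m$ and $\tilde C$.
Fix $i$.
On $\mathcal H_\kappa$ we have $1\le c_i\le s_i\le2\kappa$.
Let $U=\tilde C_{ii}/s_i\sim\chi^2_\nu/\nu$, and let $\mathcal A=\{|U-1|\le\delta\}$.
Let $\hat s$ be $\tilde C_{ii}$ clipped to $[1/2,4\kappa]$, and put $R=(1-\delta)s_i/\hat s$.
Then $1/(8\kappa)\le R\le4\kappa$ always.
On $\mathcal A$ there is no clipping, so $R=(1-\delta)/U$ and
\begin{equation}\label{eq:R}
1\le1/R\le\frac{1+\delta}{1-\delta}\le1+3\delta .
\end{equation}

\medskip\noindent\textbf{Part (c): Decomposition of $F$.}
With expectations taken over $U$, we have $F=F_1+F_2+F_3$, where
\begin{align*}
F_1&=\rho\int_J\E[\gamma_{\tau R}]\,\pi(\mathrm d\tau),\\
F_2&=\theta F'-\rho\int_J\E[\mathbf 1_{\mathcal A^c}\gamma_{\tau R}]\,\pi(\mathrm d\tau),\\
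F_3&=\int_J\E[\gamma_\tau-\rho\mathbf 1_{\mathcal A}\gamma_{\tau R}]\,\pi(\mathrm d\tau)+\Big(\int_{J^c}\gamma_\tau\,\pi(\mathrm d\tau)-\theta F'\Big).
\end{align*}
The three total masses do not depend on $s_i$, and neither does the measure $F_3$.

The measure $F_2/\theta$ is an average of measures $\gamma_{\tau''}-\rho'\gamma_{\tau R}$ with $\tau''\in J'$, $\tau\in J$ and $\rho'=\rho\pi(J)\beta/\theta\le(2K)^{-1/2}$.
Here $1\le\tau''/(\tau R)\le K$.
By \eqref{eq:difference}, $F_2$ is a mixture of weight at most $2K\theta\le\delta$.
Its mass is at most $\theta\le1/N$.

By \eqref{eq:difference} and \eqref{eq:R}, the first term of $F_3$ is a mixture of weight at most $14\delta+\beta\le15\delta$.
The second term is a mixture of weight at most $\delta$, because $J'\subset J^c$ and $\theta\le\pi(J')$.

\medskip\noindent\textbf{Part (c): The Method.}
Partition $[0,1)$ into three half-open intervals whose lengths are the masses of $F_1,F_2,F_3$.
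Draw one independent uniform variable $\upsilon\in[0,1)$.
Assign index $i$ to mode $1$, $2$ or $3$ according to the interval that contains $\upsilon+i/N$ modulo $1$.
At most one index is in mode 2.
\begin{enumerate}[nosep]
\item In mode 1, draw $\tau$ from $\pi$ conditioned on $J$, and report $\tilde m_i$ and $T_i^2=\hat s/((1-\delta)\tau)$. Given $(\tau,U)$, the pivot has law $\gamma_{\tau R}$.
\item In mode 2, compute $s_i$ exactly, which determines $F_2$. Realise the normalised $F_2$ from $(\hat m,s)=(\tilde m_i,s_i)$.
\item In mode 3, realise the normalised $F_3$ from the prior, $(\hat m,s)=(0,W_{ii})$. This takes no queries.
\end{enumerate}
Each pivot has law exactly $F_1+F_2+F_3=F$.
The budget is $2(\nu+2)M=\mathcal{O}(\log N)$, where $M$ corresponds to accuracy $\varepsilon/2$.

Mode 1 contributes at most $\varepsilon/2$ to $\err$.
In modes 2 and 3, the mean squared distance of the location from $\bar m_i$ is at most the mean squared prediction error, while $s\le2\kappa$ and $c_i\ge1$.
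These modes therefore contribute at most $2\kappa$ times the total weight of $F_2$ and $F_3$, which is at most $34\kappa\delta\le\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Take $\alpha_0$ from the preceding proof.
If $n\le N/64$, then \eqref{eq:heavy} holds, and its left side is at most $e^{-x^2/2}+2\alpha$.
Setting $x^2=2\log(1/\alpha)$ gives $C_1n+\log3\ge0.008\log(1/\alpha)$.
This proves the lower bound.

The upper bound $\mathcal{O}(N)$ was obtained above with exact calibration.
For the other upper bound, use the notation of part (c) with $\pi$ the point mass at $1$ and $J=\{1\}$.
Choose $\nu=\mathcal{O}(\log(1/\alpha))$ so that $\beta\le\min\{\alpha,\delta\}$.
Use mode 1 with probability $\rho$.
Otherwise realise from the prior the normalised mixture $\E[\gamma_1-\rho\mathbf 1_{\mathcal A}\gamma_R]$, which has mass at least $1-\rho$ and weight at most $15\delta$.
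As a measure, the law of the pivot is then at most $\gamma_1+\rho\,\E[\mathbf 1_{\mathcal A^c}\gamma_R]$.
Its total variation distance from $\gamma_1$ is therefore at most $\beta\le\alpha$.
The error is at most $\varepsilon$, as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:triangle}]
Let $A$ be the adjacency matrix of the graph and let $\delta=1/(10d^3)$.
Take $G=I+\delta A$, $V=\delta A$ and $W=I$.
The spectrum of $H$ lies in $[0.8,1.2]$, so the problem is in $\mathcal H_2$ after rescaling.
From $G^{-1}=I-\delta A+\delta^2A^2G^{-1}$ we get
\[
c_i=1-\delta^2(A^2)_{ii}+\delta^3(A^3)_{ii}-\delta^4(A^4G^{-1})_{ii}.
\]
The last term has absolute value at most $\delta^4\norm{A^2e_i}^2/0.9\le\delta^4d^3/0.9=\delta^3/9$.
Here $(A^2)_{ii}$ is the degree of vertex $i$, and $(A^3)_{ii}$ is twice the number of triangles through it.

By Lemma~\ref{lem:pivot}, the variables $1-\tau_i$ are nonnegative and $\E\sum_i(1-\tau_i)\le d\cdot\err\le\delta^3/100$.
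So with probability at least $0.9$ all of them are at most $\delta^3/10$.
Since $c_i\le1$, we then have $0\le T_i^2-c_i\le\delta^3/9$, and rounding $(T_i^2-1+\delta^2(A^2)_{ii})/\delta^3$ recovers every $(A^3)_{ii}$.

It remains to supply the data.
Use $y=(I+\delta A/2)\xi$ with $\xi\sim\normal(0,I)$, whose covariance is $G+\delta^2A^2/4$.
By Pinsker's inequality, its law is within total variation distance $\norm{\delta^2G^{-1}A^2/4}_F\le0.01$ of $\normal(0,G)$.
The success probability is therefore at least $0.89$.
\end{proof}

\end{document}
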